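# Pooled-UCBV: A Sharp Gap-Dependent Regret Bound at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Pooled-UCBV (PUCBV), an anytime algorithm for stochastic bandits with rewards in $[0,1]$, in which arms with similar mean estimates and similar variance-based widths share a confidence level. Let $w_i$ be the Burnetas–Katehakis coefficient of arm $i$. When the optimal arm $*$ is unique, set

$$V=\sum_{i\ne *}\Big(\frac{\sigma_i^2}{\Delta_i}+1\Big)+\frac{\sigma_*^2}{\Delta},\qquad \Phi_T=\sum_{i\neq *}w_i\log_+\frac{T\Delta_i}{V}.$$

We prove that the regret of PUCBV equals $\Phi_T$ up to an error $O\big(V\log\frac{2+\Phi_T/V}{1-r^*}\big)$. The leading constant is one and the constant in the error is absolute, so the number of arms, the gaps and the variances may all vary with $T$. No policy that keeps our order-level guarantee on all instances can beat $\Phi_T$ by more than an error of this order. The result corrects and sharpens the gap-dependent bound announced for Efficient-UCBV. It needs neither a known horizon nor the condition $T\ge K^{2.4}$.

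## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $K\ge2$ arms. Arm $i$ returns independent rewards from an unknown distribution $\nu_i$ on $[0,1]$, with mean $r_i$ and variance $\sigma_i^2$. Write $r^*=\max_i r_i$ and $\Delta_i=r^*-r_i$. We assume that some gap is positive and denote the smallest positive gap by $\Delta$. If $z_i(T)$ counts the pulls of arm $i$ in the first $T$ timesteps, the expected regret is

$$\mathbb E[R_T]=\sum_i\Delta_i\,\mathbb E[z_i(T)].$$

Two quantities measure the cost of exploring a sub-optimal arm:

$$v_i=\frac{\sigma_i^2}{\Delta_i}+1,\qquad w_i=\frac{\Delta_i}{\mathcal K(\nu_i,r^*)}.$$

Here $\mathcal K(\nu,x)$ is the least value of $\mathrm{KL}(\nu,\nu')$ over distributions $\nu'$ on $[0,1]$ with mean at least $x$. Lemma 3 below gives $\frac{1-r^*}{2}v_i\le w_i\le4v_i$. On a fixed instance the optimal regret grows like $\sum_iw_i\log T$. We ask what replaces this expression when the horizon is not overwhelmingly large compared with the instance.

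### 1.1 Related Work

The asymptotic lower bound is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996). UCB1 (Auer et al. 2002) has finite-time regret $O(\sum_i\Delta_i^{-1}\log T)$, and UCB-Improved (Auer and Ortner 2010) reduces the logarithm to $\log(T\Delta_i^2)$. MOSS (Audibert and Bubeck 2009) attains the worst-case rate $\sqrt{KT}$.

Variance estimates enter through UCBV (Audibert et al. 2009), whose regret is $O(\sum_iv_i\log T)$. The recent bound of Cassel and Rosenberg (2026) also carries the full logarithm of the horizon. Mukherjee et al. (2018) proposed Efficient-UCBV (EUCBV) to obtain variance dependence and a smaller logarithm together. Their Theorem 1 has leading term $320\sum_i\sigma_i^2\Delta_i^{-1}\log(T\Delta_i^2/K)$, for a known horizon $T\ge K^{2.4}$. That statement cannot hold as written. The variance enters through their Lemma 6, which for the constants used requires $\sigma_i^2\ge1/4$, and Proposition 1 below shows that no policy satisfies the stated bound.

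The closest work on confidence levels is that of Lattimore (2015, 2016, 2018). OCUCB has regret $O(\sum_i\Delta_i^{-1}\log(e+T/H_i))$, where $H_i=\sum_j\min\{\Delta_i^{-2},\Delta_j^{-2}\}$. For unit-variance Gaussian rewards, Ada-UCB combines a bound of this type with asymptotic optimality. These order-level bounds do not adapt to the variances. Ren and Zhang (2024) obtain the exact leading constant with a uniform remainder, for Gaussian rewards with a known variance bound and a known horizon. Their logarithm is essentially $\log(T\Delta_i^2/\sigma^2)$ and gains nothing from the other arms.

For general bounded rewards, IMED (Honda and Takemura 2015), KL-UCB (Cappé et al. 2013) and KL-UCB-Switch (Garivier et al. 2022) attain $\sum_iw_i\log T$ on each fixed instance. The last is also minimax optimal.

### 1.2 Our Contributions

We identify $\Phi_T$ as the finite-horizon counterpart of the Burnetas–Katehakis expression. Theorem 1 and Corollary 1 attain it with leading constant one, uniformly over instances. Theorem 2 gives a lower bound with the same leading term and the same order of remainder. Table 1 compares the guarantees.

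**Table 1.** Regret bounds. $O_\nu$ hides dependence on the instance.

| Algorithm | Gap-Dependent | Gap-Independent |
|---|---|---|
| PUCBV | $\Phi_T+O\big(V\log\frac{2+\Phi_T/V}{1-r^*}\big)$ | $O(\sqrt{KT})$ |
| UCBV | $O(\sum_iv_i\log T)$ | $O(\sqrt{KT\log T})$ |
| OCUCB (known $T$) | $O(\sum_i\Delta_i^{-1}\log(e+T/H_i))$ | $O(\sqrt{KT})$ |
| KL-UCB-Switch (anytime) | $\sum_iw_i\log T+O_\nu(\log^{6/7}T)$ | $O(\sqrt{KT})$ |
| KL-UCB-Switch (known $T$) | $\sum_iw_i(\log T-\log\log T)+O_\nu(1)$ | $O(\sqrt{KT})$ |

Several ingredients are borrowed. The index is that of KL-UCB, the width follows UCBV, and the free threshold $b$ follows Auer and Ortner. Dividing time by a sample count goes back to Lai (1987). From Lattimore we take three ideas: using other arms' counts to set the confidence level, letting good arms stand in for an underestimated optimal arm, and the form of the lower-bound argument. Our addition is the pooling rule, with an analysis that loses no constant factor.

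Section 2 describes the algorithm. Section 3 states the results, and Section 4 proves the two theorems. Section 5 gives examples, Section 6 concludes, and Section 7 contains the remaining proofs.

## 2 Algorithm: Pooled UCB Variance

**2.1 Notations.** The letter $C$ denotes a sufficiently large absolute constant whose value may change. We write $\log_+x=\max\{0,\log x\}$.

Each arm has its own infinite sequence of rewards. Let $\hat\nu_{i,n}$ be the empirical distribution of the first $n$ rewards of arm $i$, with mean $\hat r_{i,n}$ and variance $\hat\sigma^2_{i,n}$.

For $0\le x<1$ we use the duality of Honda and Takemura (2010, 2015):

$$\mathcal K(\nu,x)=\max_{0\le\lambda\le1/(1-x)}\mathbb E_{X\sim\nu}\log\big(1+\lambda(x-X)\big).\tag{1}$$

This function is nondecreasing in $x$. If the mean of $\nu$ is below $x$, the minimum defining $\mathcal K$ is attained by a distribution with mean exactly $x$.

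Fix $\rho=256$ and define

$$c_{i,n}=\sqrt{\frac{\rho\,\hat\sigma_{i,n}^2}{n}+\frac{\rho^2}{n^2}},\qquad f(s)=\log s+18\log(1+\log s)\quad(s\ge1).$$

A *cell* is an interval $I=[a\epsilon,(a+1)\epsilon)$, where $a\ge0$ is an integer and the length $|I|=\epsilon$ is an integer power of two. Let $I_{i,n}$ be the cell that contains $\hat r_{i,n}$ and satisfies $|I_{i,n}|\le c_{i,n}<2|I_{i,n}|$. We say that arm $i$ *visits* this cell at sample size $n$. The number of visits to $I$ by all arms before time $t$ is

$$M_t(I)=\#\{(j,n):1\le n\le z_j(t-1),\ I_{j,n}=I\}.$$

**2.2 The algorithm.**

> **Algorithm 1 (PUCBV).** Sample every arm once. At each time $t>K$, pull an arm that maximizes
> $$U_i(t)=\max\Big\{\hat r_{i,n}+c_{i,n},\ \sup\big\{x\in[0,1):n\mathcal K(\hat\nu_{i,n},x)\le f\big(t/M_t(I_{i,n})\big)\big\}\Big\},$$
> where $n=z_i(t-1)$.

A large counter means that much time has already been spent on arms that look alike. A larger risk of dismissing one of them is then affordable. The counters find this balance without estimating $V$.

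## 3 Main Results

For $b\ge0$, let $k_b$ be the number of arms with $\Delta_j\le b$, and let $\bar\sigma_b^2$ be their average variance. Let $\Delta^{(b)}$ be the smallest gap above $b$, or $\infty$ if there is none. Define

$$V_b=\sum_{i:\Delta_i>b}v_i+\frac{\bar\sigma_b^2}{\Delta^{(b)}},\qquad V=V_0,\qquad \Phi_T=\sum_{i:\Delta_i>0}w_i\log_+\frac{T\Delta_i}{V},$$

$$\Psi_T=\inf_{b>0}\Big\{\sum_{i:\Delta_i>b}v_i\log\frac{\Delta_i}{b}+Tb+V_b\Big\}.$$

We have $V_b\le V$, because $\bar\sigma_b^2/\Delta^{(b)}\le\bar\sigma_0^2/\Delta+\sum_{0<\Delta_j\le b}\sigma_j^2/\Delta_j$.

**Theorem 1 (Gap-Dependent Bound).** *Let $T\ge1$, $b>0$ and $L_i=\log(\Delta_i/b)$. If $r^*<1$, the regret of PUCBV satisfies*

$$\mathbb E[R_T]\le\sum_{i:\Delta_i>b}\Big\{w_iL_i+Cv_i\log\frac{2+L_i}{1-r^*}\Big\}+C(Tb+V_b).\tag{2}$$

*Moreover, $\mathbb E[R_T]\le C\Psi_T$ on every instance, including those with $r^*=1$.*

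*Outline.* In the analysis, each cell receives a quota of pulls, and all quotas together cost $O(Tb+V_b)$. Once the quota of its cell is exceeded, arm $i$ faces a threshold of at most $L_i+C\log(2+L_i)$. Lemma 4 turns this into the term $w_iL_i$. Lemma 6 bounds the last time at which all indices lie appreciably below $r^*$. Large deficits are charged to this time directly. Small deficits cost only its logarithm.

**Corollary 1 (Sharp Form).** *If $r^*<1$, then for all $T\ge1$ PUCBV satisfies*

$$\mathbb E[R_T]\le\Phi_T+CV\log\frac{2+\Phi_T/V}{1-r^*}.$$

A lower bound at a given instance must exclude policies that simply guess its best arm. We therefore ask the policy to stay within a factor $A$ of $\Psi_T$ everywhere.

**Theorem 2 (Lower Bound).** *Fix $K$, $T$ and $A\ge1$. Suppose that a policy, which may know $T$, has $\mathbb E[R_T]\le A\Psi_T$ on all $K$-armed instances. Then on every instance with a unique optimal arm and $r^*<1$,*

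$$\mathbb E[R_T]\ge\Phi_T-CV\log\frac{A(2+\Phi_T/V)}{1-r^*}.$$

*Discussion.* PUCBV meets the hypothesis with an absolute $A$. Take any sequence of horizons and instances with a unique optimal arm, with $r^*$ bounded away from $1$, and with $\Phi_T/V\to\infty$. Along it PUCBV has regret $(1+o(1))\Phi_T$, and no policy with bounded $A$ has a smaller leading term.

The order-level bound $C\Psi_T$ already contains earlier guarantees.

- With a unique optimal arm, take $b=\frac2T\sum_{j\ne*}\Delta_j^{-1}$. Then $\Delta_i/b\le T/H_i$ and $v_i\le2/\Delta_i$, which gives the OCUCB bound.
- Taking $b=V/T$ gives the UCBV bound plus $O(\bar\sigma_0^2/\Delta)$.
- For $T\ge K$, take $b=K(\sigma_{\max}^2/\Delta+1)/T$ and use $\Delta_i^{-1}\log_+(\Delta_i/b)\le\Delta^{-1}(1+\log_+(\Delta/b))$. This gives a valid form of the rate announced for EUCBV:

$$\mathbb E[R_T]\le C\frac{K\sigma_{\max}^2}{\Delta}\log\Big(e+\frac{T\Delta^2}{K\sigma_{\max}^2}\Big)+CK\log\frac{eT}{K}.$$

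Another choice of $b$ removes the gaps.

**Corollary 2 (Gap-Independent Bound).** *For $T\ge K$, PUCBV satisfies $\mathbb E[R_T]\le C\sqrt{KT}$.*

The last statement explains why $V$ contains terms that the EUCBV bound lacks.

**Proposition 1.** *Let $K=2$.*

1. *No policy satisfies the bound in Theorem 1 of Mukherjee et al. (2018) on all instances for all large $T$, even if it knows $T$.*
2. *Suppose an anytime policy has $\mathbb E[R_t]\le A\sqrt t$ for all $t$ and all instances, where $A\ge1$. Let arm 1 be Bernoulli$(\frac12+\Delta)$ with $\Delta\le1/(16A)$, and let arm 2 always pay $\frac12$. Then $\mathbb E[R_T]\ge e^{-CA^2}/\Delta$ for all $T\ge\Delta^{-2}$.*

*Discussion.* In part 2 we have $v_2=1$. Thus a term of order $\sigma_*^2/\Delta$ cannot be avoided in general by an anytime policy with the minimax rate. The corollaries and the proposition are proved in the Appendix.

## 4 Proofs

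We begin with six lemmas. The first four concern a single arm, whose index we omit. Put

$$N(\epsilon)=\frac{\sigma^2}{\epsilon^2}+\frac1\epsilon.$$

Then $v_i=\Delta_iN_i(\Delta_i)$, and $N(\epsilon)/q^2\le N(q\epsilon)\le N(\epsilon)/q$ for $q\ge1$.

Call a sample size $n$ *$\epsilon$-regular* if $|\hat r_n-r|<\epsilon$, $\hat\sigma_n^2<\sigma^2+\epsilon$ and $c_n<\epsilon$. Call it *low* if $\hat r_n+c_n<r$.

**Lemma 1.** *Let $\epsilon,y>0$, and let $a,l\ge1$ be integers.*

1. *The probability that some $n\ge yN(\epsilon)$ is not $\epsilon$-regular is at most $Ce^{-y/C}$. Hence the expected number of sample sizes that are not $\epsilon$-regular is at most $CN(\epsilon)$.*
2. *The probability that $c_n\le\epsilon$ for some $n\le N(\epsilon)/y$ is at most $Ce^{-y/C}$.*
3. *With probability at least $2^{-l/25}$, no $n\in[a,2^la]$ is low.*

**Lemma 2.** *If $r<1$, $a\ge1$ is an integer and $y\ge1$, then*
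$$\mathbb P\big(\exists n\in[a,2a]:n\mathcal K(\hat\nu_n,r)\ge y\big)\le Cy^2e^{-y}.$$

**Lemma 3.** *Let $r<x<1$ and $g=x-r$, and let $\lambda$ attain the maximum in (1).*

1. $\dfrac1{4N(g)}\le\mathcal K(\nu,x)\le\dfrac2{(1-x)N(g)}$.
2. $\mathbb E\big[(1+\lambda(x-X))^{-1}\big]\le1$ *and* $\mathcal K(\nu,x)\ge\frac g2\log(1+\lambda)$.
3. $\mathcal K(\nu,x-\eta g)\ge\big(1-\frac{4\eta}{1-x}\big)\mathcal K(\nu,x)$ *for* $0<\eta<1$.

**Lemma 4.** *For $r<x<1$ and $y\ge0$,*
$$\sum_{n\ge1}\mathbb P\big(n\mathcal K(\hat\nu_n,x)\le y\big)\le\frac{y+1}{\mathcal K(\nu,x)}+\frac2{x-r}.$$

For a cell $I$, write $\delta=\delta(I)=r^*-\inf I$ and $q=q(I)=\delta/|I|$. For $u>0$, let $\mathcal I(u)$ be the set of cells with $\delta\ge u$ and $q\ge1$.

**Lemma 5.** *For every $u>0$, we have $\sum_{I\in\mathcal I(u):\,\delta<2u}q^{-2}\le12$.*

**Lemma 6.** *For $u>0$, let $B(u)$ be the supremum of the times $t>K$ at which $\max_jU_j(t)\le r^*-u$, or $0$ if there are none. Then*
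$$\mathbb E[B(u)]\le\frac{C\,G(u)}{u\,k_{u/2}^2},\qquad\text{where}\quad G(u)=\sum_{j=1}^K\Big(\frac{\sigma_j^2}{\max\{\Delta_j,u\}}+1\Big).$$

The lemmas are proved in Sections 7.1–7.6.

### Proof of Theorem 1

Put $W=Tb+V_b$, $\ell_i=2+L_i$ and $\mathcal A'=\{i:\Delta_i>8b\}$. Arms outside $\mathcal A'$ cost at most $8Tb$, and the initial pulls of arms in $\mathcal A'$ cost at most $V_b$. We may assume that $\mathcal A'$ is nonempty. Then $V_b\ge1$, and

$$G(u)\le\sum_{\Delta_j>b}v_j+\frac{k_b\bar\sigma_b^2}{u}+k_b\le k_bV_b\Big(2+\frac{\Delta^{(b)}}u\Big).\tag{3}$$

Consider a pull of $i\in\mathcal A'$ at a time $K<t\le T$. Let $n=z_i(t-1)$ and $I=I_{i,n}$. Distinct pulls have distinct pairs $(i,n)$. We assign the pull to the first case that applies.

**Case (a): $n$ is not $(\Delta_i/8)$-regular.** By Lemma 1(1), these pulls have expected cost at most $C\sum_{i\in\mathcal A'}v_i\le CV_b$.

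**Case (b): $U_i(t)\le r^*-\Delta_i/2$.** List as $a_1<a_2<\cdots$ the powers of two for which $[a_m,2a_m)$ contains the gap of an arm in $\mathcal A'$. Put $u_m=a_m/2$, so that $u_m>2b$ and $u_m\ge\Delta^{(b)}/4$.

The pulled arm has the largest index, so the pulls of class $m$ in this case occur by time $B(u_m)$. Each class $m'\le m-3$ contains a gap in $(b,u_m/2]$. Hence $k_{u_m/2}\ge k_b+(m-3)_+$. By Lemma 6 and (3), the expected cost is at most

$$\sum_m2a_m\,\mathbb E[B(u_m)]\le CV_b\sum_m\frac{k_b}{(k_b+(m-3)_+)^2}\le CV_b.$$

In the remaining cases, regularity gives $|I|<\Delta_i/8$ and $\frac78\Delta_i\le\delta\le\frac54\Delta_i$. In particular $I\in\mathcal I(b)$. Give each cell of $\mathcal I(b)$ the quota

$$h(I)=\frac{W}{\delta\,q^2\,(2+\log(\delta/b))^2}.$$

**Case (c): $M_t(I)\le h(I)$.** At the $l$-th pull made from cell $I$, its counter is at least $l$. So at most $h(I)$ pulls from $I$ fall in this case, and each costs at most $2\delta$. Applying Lemma 5 with $u=2^mb$ for $m\ge0$, the total cost is at most

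$$\sum_{I\in\mathcal I(b)}2\delta\,h(I)\le24W\sum_{m\ge0}(2+m\log2)^{-2}\le CW.$$

**Case (d): all other pulls.** Let $s_t=\log_+(t\Delta_i/W)$, which is at most $L_i$. We claim that whenever $r^*-\Delta_i/2\le x<r^*$ and $U_i(t)>x$,

$$\frac{n\Delta_i}{Cv_i}\ \le\ Z:=n\mathcal K(\hat\nu_{i,n},x)\ \le\ s_t+C\log\ell_i.\tag{4}$$

To see this, write $c=c_{i,n}$ and $g=x-\hat r_{i,n}$. Regularity gives $g\ge3\Delta_i/8>c$. Lemma 3(1), applied to the empirical distribution, gives

$$Z\ge\frac{ng^2}{4(\hat\sigma_{i,n}^2+g)}.$$

The right side increases with $g$, and $\hat\sigma^2_{i,n}\le\sigma_i^2+\Delta_i/8$. This proves the first inequality in (4).

Since $\hat\sigma_{i,n}^2/n\le c^2\le gc$ and $1/n\le c$, the same display gives $Z\ge g/(8c)$. With $c<2|I|$ and $\delta\le4g$, we obtain $q\le64Z$. As $M_t(I)>h(I)$, it follows that

$$\log\frac t{M_t(I)}\le s_t+2\log(64Z)+C\log\ell_i.$$

Because $\hat r_{i,n}+c<x<U_i(t)$, the definition of the index gives $Z\le f(t/M_t(I))$. Therefore

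$$Z\le s_t+C\log\ell_i+C\log(2+Z).$$

This first implies $Z\le C\ell_i$. Substituting that bound on the right proves (4).

Every pull in Case (d) satisfies (4) with $x=r^*-\Delta_i/2$. Thus $n\le Cv_i\ell_i/\Delta_i$, and these pulls of arm $i$ cost at most $Cv_i\ell_i$. Adding Cases (a)–(c) and optimizing over $b$ proves $\mathbb E[R_T]\le C\Psi_T$.

To prove (2), let $\gamma=1-r^*>0$, $\eta=\gamma/(8\ell_i)$ and $u=\eta\Delta_i$. We split Case (d) in two.

**Case (d1): $U_i(t)\le r^*-u$.** Here $t\le\tau:=\min\{T,B(u)\}$. If $u\ge2b$, then Lemma 6 and (3) give $\mathbb E[\tau]\le CV_b/(\eta u)$. If $u<2b$, then $\tau\le T\le2W/u$. In both situations, $\mathbb E[\tau]\Delta_i/W\le C/\eta^2$.

By (4) with $x=r^*-\Delta_i/2$, every such pull has

$$n\le\frac{Cv_i}{\Delta_i}\Big(\log\Big(1+\frac{\tau\Delta_i}W\Big)+\log\ell_i\Big).$$

This bounds the number of such pulls on every sample path. By Jensen's inequality, their expected cost is at most $Cv_i\log(\ell_i/\gamma)$.

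**Case (d2): $U_i(t)>r^*-u$.** By (4), $n\mathcal K(\hat\nu_{i,n},r^*-u)\le L_i+C\log\ell_i$. By Lemma 3(3), $\mathcal K(\nu_i,r^*-u)\ge(1-\frac1{2\ell_i})\mathcal K(\nu_i,r^*)$. Lemma 4 and $w_i\le4v_i$ then bound the expected cost by

$$w_i\Big(1+\frac1{\ell_i}\Big)(L_i+C\log\ell_i)+4\le w_iL_i+Cv_i\log\ell_i.$$

Summing over $i\in\mathcal A'$ and adding Cases (a)–(c) proves (2). ∎

### Proof of Theorem 2

Let $\gamma=1-r^*$ and $L_i=\log_+(T\Delta_i/V)$, with $L_*=0$. Put

$$\Lambda=1+\frac1V\sum_{i\ne*}v_iL_i,\qquad\theta=\frac{\gamma}{16\Lambda}.$$

The choice $b=V/T$ gives $\Psi_T\le2\Lambda V$.

Fix $i\ne*$ and write $\mathcal K_i=\mathcal K(\nu_i,r^*)$. Replace $\nu_i$ by a distribution $\nu_i'$ with mean $x=r^*+\theta\Delta_i$ and $\mathrm{KL}(\nu_i,\nu_i')=\mathcal K':=\mathcal K(\nu_i,x)$. Primes refer to this new instance. Since $1-x\ge\gamma/2$, Lemma 3 gives

$$\mathcal K_i\ge\Big(1-\frac1{2\Lambda}\Big)\mathcal K',\qquad\mathcal K'\le2\mathcal K_i\le\frac{4\Delta_i}{\gamma}.\tag{5}$$

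Let $p,p'$ be densities of $\nu_i,\nu_i'$ with respect to a common measure. The triangle inequality in $L^2$ and the bound $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathcal K'$ give

$$\sigma_i'\le\big\|(X-r_i)\sqrt{p'}\big\|_2\le\sigma_i+\sqrt{\mathcal K'}.$$

The new gaps are $\Delta_j'=\Delta_j+\theta\Delta_i$ for $j\ne i$. Thus $v_j'\le v_j$ for $j\ne i,*$, and

$$V'\le V+1+\frac{\sigma_*^2+2\sigma_i^2+2\mathcal K'}{\theta\Delta_i}\le\frac{C\Lambda V}{\gamma^2}.$$

With $b=V/T$ we have $\log_+(\Delta_j'/b)\le1+L_i+L_j$. Consequently $\Psi_T'\le C\Lambda V(1+L_i)/\gamma^2$.

The divergence between the laws of the two histories is $D=\mathcal K'\,\mathbb E[z_i(T)]$, and every event $E$ satisfies $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-D}$. These are the divergence decomposition and the Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Lemma 15.1 and Theorem 14.2). Taking $E=\{z_i(T)>T/2\}$ gives

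$$A(\Psi_T+\Psi_T')\ge\mathbb E[R_T]+\mathbb E'[R_T]\ge\frac{T\theta\Delta_i}4e^{-D}.$$

Hence $D\ge L_i-\log\big(CA\Lambda^2(1+L_i)/\gamma^3\big)$. When $L_i=0$, this holds simply because $D\ge0$. Using (5) and $\log(1+L_i)\le\log\Lambda+L_i/\Lambda$, we get

$$\mathcal K_i\,\mathbb E[z_i(T)]\ge L_i-\frac{2L_i}\Lambda-\log\frac{CA\Lambda^3}{\gamma^3}.$$

Multiply by $w_i$ and sum over $i\ne*$. Since $w_i\le4v_i$,

$$\mathbb E[R_T]\ge\Phi_T-8V-4V\log\frac{CA\Lambda^3}{\gamma^3}.$$

Finally, $v_i\le2w_i/\gamma$ gives $\Lambda\le1+2\Phi_T/(\gamma V)$, and the theorem follows. ∎

## 5 Examples

We report no simulations. The two comparisons below follow from Corollary 1 and Theorem 2. Both have one optimal arm, with $r^*=1/2$.

**Example 1 (Bernoulli arms with two groups of gaps).** Take $m$ arms with gap $m^{-2}$, take $m^2$ arms with gap $1/4$, and let $T=m^7$. Then $\sum_iw_i\sim m^3/2$ and $V=\Theta(m^3)$. The regret of PUCBV is therefore $(1+o(1))\,m^3\log m$.

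Replacing $\log(T\Delta_i/V)$ by $\log T$, $\log(T/K)$ or $\log(T\Delta_i^2)$ multiplies this value by $7/2$, $5/2$ or $3/2$, respectively. Replacing it by $\log(T\Delta_i^2/K)$ halves it, which falls below the lower bound. So none of these familiar logarithms gives the right leading term.

**Example 2 (small variances).** Let every arm have variance $1/K$, let every positive gap be $K^{-2}$, and let $T=\lceil K^4\log^2K\rceil$. Then $V\sim K^2$, and the regret of PUCBV is $(1+o(1))\Phi_T=\Theta(K^2\log\log K)$. The UCBV bound and the expression $\sum_iw_i\log T$ are both of order $K^2\log K$. The OCUCB bound is of order $K^3$.

## 6 Conclusion and Future Works

Sharing counters among similar arms gives an anytime policy with regret $\Phi_T$ up to a uniform remainder, together with a matching lower bound.

Three limitations remain. The lower bound assumes a unique optimal arm, and many tied optimal arms may permit a smaller logarithm. On a fixed instance our remainder is $O(\log\log T)$, whereas known-horizon KL-UCB-Switch has a negative term of that order, so a uniform second-order theory is a natural next step. Lastly, the constants $256$ and $18$ were chosen for the proof, and we make no claim about practical performance.

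## 7 Appendix

We use two classical facts. By Ville's inequality, a nonnegative supermartingale with initial mean $m$ ever reaches level $s$ with probability at most $m/s$. By Harris's inequality (Harris 1960), events that are increasing in each of finitely many independent real variables are positively correlated.

### 7.1 Proof of Lemma 1

Let $Y_1,Y_2,\ldots$ be i.i.d. in $[0,1]$ with variance at most $\sigma^2$, and let $\bar Y_n$ be their running mean. For $|\lambda|\le1$ we have $\mathbb Ee^{\lambda(Y_1-\mathbb EY_1)}\le e^{\lambda^2\sigma^2}$. Ville's inequality with $\lambda=\pm\epsilon/(2(\sigma^2+\epsilon))$ gives

$$\mathbb P\big(\exists n\ge yN(\epsilon):|\bar Y_n-\mathbb EY_1|\ge\epsilon\big)\le2e^{-y/4}.\tag{6}$$

In parts 1 and 2 we may assume $y\ge2\rho$, by enlarging $C$.

*Part 1.* Apply (6) to the rewards $X_s$ and to $(X_s-r)^2$. Outside the two exceptional events, every $n\ge yN(\epsilon)$ has $|\hat r_n-r|<\epsilon$ and $\hat\sigma_n^2<\sigma^2+\epsilon$. Then $c_n^2\le\epsilon^2(\rho/y+\rho^2/y^2)<\epsilon^2$. Integrating the tail of the largest irregular sample size gives the bound in expectation.

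*Part 2.* Suppose $n\le N(\epsilon)/y$ and $c_n\le\epsilon$. Then $n\ge1/\epsilon$, which forces $\sigma^2\ge(y-1)\epsilon$. Also $\hat\sigma_n^2\le n\epsilon^2\le\sigma^2/6$.

The variables $Y_s=(X_{2s}-X_{2s-1})^2/2$ have mean $\sigma^2$ and variance at most $\sigma^2$. Let $p=\lfloor n/2\rfloor$. Then $\sum_{s\le p}Y_s\le n\hat\sigma_n^2$ and

$$p\ge\frac n3\ge\frac{y-1}{3\sigma^2}=\frac{y-1}{18}N(\sigma^2/2).$$

Thus $\bar Y_p\le\sigma^2/2$, and (6) with deviation $\sigma^2/2$ applies.

*Part 3.* Put $Q_n=n\hat\sigma_n^2=\min_m\sum_{s\le n}(X_s-m)^2$, which is nondecreasing in $n$, and put $S_n=\sum_{s\le n}(r-X_s)$. A sample size $n$ is low exactly when $S_n>\sqrt{\rho(Q_n+\rho)}$. We may assume $\sigma>0$.

Consider first the block $[a,2a]$. The inequalities of Chebyshev, Markov and Kolmogorov give, in that order,

$$\mathbb P\Big(\sum_{s\le a}(X_s-r)^2<\frac{a\sigma^2-\rho}2\Big)\le\frac1\rho,\qquad\mathbb P\Big(\frac{S_a^2}a>\frac\rho2\Big)\le\frac1\rho,\qquad\mathbb P\Big(\max_{n\le2a}S_n^2>\frac{\rho a\sigma^2}2\Big)\le\frac4\rho.$$

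Since $Q_a=\sum_{s\le a}(X_s-r)^2-S_a^2/a$, outside the first two events we have $Q_a+\rho\ge a\sigma^2/2$. So the block contains no low $n$ with probability at least $1-6/\rho\ge2^{-1/25}$.

Next, for $s\le n$,

$$\frac{\partial}{\partial X_s}\,n(\hat r_n+c_n)=1+\frac{\rho(X_s-\hat r_n)}{\sqrt{\rho Q_n+\rho^2}}\ge0.$$

The event that a block contains no low $n$ is therefore increasing in every reward. Harris's inequality, applied to $l$ consecutive dyadic blocks, finishes the proof. ∎

### 7.2 Proof of Lemma 2

As in Cappé et al. (2013), we discretize $\lambda$. We first restrict its range, so that the size of the grid does not depend on $a$.

Let $\Pi_n(\lambda)=\prod_{s\le n}(1+\lambda(r-X_s))$ for $0\le\lambda\le1/(1-r)$. This is a nonnegative martingale of mean one. The function $\kappa(\lambda)=1-\mathbb E\sqrt{1+\lambda(r-X)}$ is continuous and nonnegative, and $\kappa(0)=0$. Let $\lambda_1$ be the smallest solution of $a\kappa(\lambda)=y$, or $1/(1-r)$ if there is none. Put $\lambda_0=e^{-y}\lambda_1$.

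On the event in the lemma, $\log\Pi_n(\lambda)\ge y$ for some $n\in[a,2a]$ and some $\lambda$. By concavity, $\log\Pi_n(s\lambda)\ge sy$ for $0\le s\le1$. There are three possibilities.

*If $\lambda>\lambda_1$,* then $a\kappa(\lambda_1)=y$ and $\Pi_n(\lambda_1)\ge1$. The supermartingale $(\sqrt{\Pi_n(\lambda_1)})_{n\ge a}$ has initial mean $(1-\kappa(\lambda_1))^a\le e^{-y}$. This possibility has probability at most $e^{-y}$.

*If $\lambda_0<\lambda\le\lambda_1$,* then one of the points $\lambda_1e^{-l/y}$ with $0\le l\le\lceil y^2\rceil$ lies in $[e^{-1/y}\lambda,\lambda]$. At that point $\log\Pi_n\ge y-1$. Ville's inequality and a union bound give probability at most $(y^2+2)e^{1-y}$.

*If $\lambda\le\lambda_0$,* then $\lambda_0S_n\ge y$, where $S_n=\sum_{s\le n}(r-X_s)$. Let $Y=\sqrt{1+\lambda_1(r-X)}-1$ and $\kappa=\kappa(\lambda_1)\le y/a$. Then $\mathbb EY^2=2\kappa$ and

$$\lambda_1(r-X)=2(Y-\mathbb EY)+(Y^2-\mathbb EY^2).$$

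Hence $\lambda_1\mathbb E|S_{2a}|\le4\sqrt{a\kappa}+8a\kappa\le12y$. Doob's maximal inequality bounds the probability by $\lambda_0\mathbb E|S_{2a}|/y\le12e^{-y}$. ∎

### 7.3 Proof of Lemma 3

For the lower bound in part 1, evaluate (1) at $g/(2(\sigma^2+g))$, which is at most $1/2$. Then use $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, together with $\mathbb E(x-X)^2\le\sigma^2+g$. In particular, the maximizer $\lambda$ is positive.

At every $\lambda'<\lambda$ the concave objective has a nonnegative derivative, which gives $\mathbb E[(1+\lambda'(x-X))^{-1}]\le1$. Fatou's lemma extends this to $\lambda$. Writing $Y=\lambda(x-X)$, we obtain $\mathbb E[Y/(1+Y)]\ge0$.

Since $1+Y\le1/(1-x)$,

$$\lambda g=\mathbb EY\ge\mathbb E\frac{Y^2}{1+Y}\ge(1-x)\lambda^2\sigma^2.$$

With $\lambda\le1/(1-x)$, this gives $\lambda(\sigma^2+g)\le2g/(1-x)$. As $\mathcal K(\nu,x)\le\lambda g$, part 1 follows.

For part 2, let $\alpha=\log(1+\lambda)/(2\lambda)\le1/2$. We have $\log(1+s)\ge2\alpha s$ on $[0,\lambda]$, and the reverse inequality on $(-1,0]$. Integrating from $0$ gives $(1+s)\log(1+s)-s\ge\alpha s^2$ on $(-1,\lambda]$. Dividing by $1+s$ yields

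$$\log(1+Y)\ge(1-\alpha)\frac Y{1+Y}+\alpha Y.$$

Taking expectations gives $\mathcal K(\nu,x)\ge\alpha\lambda g$, as required.

For part 3, the value $\lambda/(1+\lambda\eta g)$ is feasible in (1) at $x-\eta g$. It gives

$$\mathcal K(\nu,x-\eta g)\ge\mathcal K(\nu,x)-\log(1+\lambda\eta g)\ge\mathcal K(\nu,x)-\eta\lambda g.$$

Finally $\log(1+\lambda)\ge\lambda/(1+\lambda)\ge(1-x)\lambda/2$, so part 2 gives $\lambda g\le4\mathcal K(\nu,x)/(1-x)$. ∎

### 7.4 Proof of Lemma 4

Take $\lambda$ as in Lemma 3 and put $S_n=\sum_{s\le n}\log(1+\lambda(x-X_s))$. By (1), $S_n\le n\mathcal K(\hat\nu_n,x)$. With $y'=y+\log(1+\lambda)$, define

$$\phi(s)=\begin{cases}s,&s\le y',\\ y'+1-e^{y'-s},&s>y'.\end{cases}$$

This is a convex decreasing function of $e^{-s}$. By Lemma 3(2), $e^{-S_n}$ is a supermartingale, so $\phi(S_n)$ is a submartingale.

If $S_n\le y$, then $S_{n+1}\le y'$, and the conditional expected increment of $\phi(S_n)$ is exactly $\mathcal K(\nu,x)$. Since $\phi(0)=0$ and $\phi\le y'+1$,

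$$\mathcal K(\nu,x)\sum_{n\ge0}\mathbb P(S_n\le y)\le y+1+\log(1+\lambda).$$

Divide by $\mathcal K(\nu,x)$ and apply Lemma 3(2) to the last term. ∎

### 7.5 Proof of Lemma 5

Only lengths $\epsilon<2u$ occur. There are at most $u/\epsilon+1\le3u/\epsilon$ cells of each such length, and each has $q^{-2}\le\epsilon^2/u^2$. The sum of $3\epsilon/u$ over powers of two below $2u$ is at most $12$. ∎

### 7.6 Proof of Lemma 6

Let $J=\{j:\Delta_j\le u/2\}$, and let $G_l$ be the $l$-th summand of $G(u)$. If an arm of $J$ has zero variance, then $B(u)=0$. We therefore assume otherwise, so that $r_j<1$ for $j\in J$.

Unless indicated, sums over $I$ range over $\mathcal I(u)$, and $\epsilon=|I|$. Define

$$\mathcal S_l(I)=\{n\ge1:I_{l,n}=I\},\qquad\omega(I)=q^4\sqrt{u/\delta}.$$

The set $\mathcal S_l(I)$ depends only on the reward sequence of arm $l$, and not on the choices of the policy. Summing Lemma 5 over dyadic ranges of $\delta$ gives

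$$\sum_{I\in\mathcal I(u')}q^{-2}\sqrt{u/\delta}\le C\sqrt{u/u'}\qquad(u'\ge u).\tag{7}$$

**Step 1: the counters.** Let $d$ be the distance from $r_l$ to $I$. No $n\in\mathcal S_l(I)$ is $\max\{\epsilon,d\}$-regular. Also $\max\{\Delta_l,\delta\}\le\delta+d\le2q\max\{\epsilon,d\}$. By Lemma 1(1),

$$\mathbb E|\mathcal S_l(I)|\le Cq^2N_l(\max\{\Delta_l,\delta\})\le Cq^2G_l/\delta.$$

Put $\Gamma_l=\sum_I|\mathcal S_l(I)|/\omega(I)$. Then (7) gives $\mathbb E\Gamma_l\le CG_l/u$.

**Step 2: the delay caused by one cell.** Fix $j\in J$ and $I$, and write $N=N_j(\epsilon)$. The set $\mathcal S_j(I)$ is almost surely finite. Put

$$Y=\max_{n\in\mathcal S_j(I)}\max\Big\{n\mathcal K(\hat\nu_{j,n},r_j),\ \sqrt{n/N},\ \sqrt{N/n}\Big\},$$

with $Y=0$ if there is no visit. If there is a visit, then $Y\ge1$.

Let $y\ge1$. Visits have $\epsilon\le c_{j,n}<2\epsilon$. By Lemma 1(1–2), a visit outside $(N/y^2,Ny^2)$ has probability at most $Ce^{-y^2/C}$. The integers in that interval are covered by at most $Cy$ blocks $[a,2a]$. Lemma 2 therefore gives

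$$\mathbb P(Y\ge y)\le Cy^3e^{-y}.$$

We also have $\mathbb P(Y>0)\le Ce^{-\sqrt q/C}$. It suffices to check this for $q\ge4$, where $r_j-\sup I\ge\delta/2-\epsilon\ge q\epsilon/4$. Lemma 1(2) handles visits with $n\le N/\sqrt q$. Every other visit has $n\ge\frac{\sqrt q}4N_j(q\epsilon/4)$ and is not $(q\epsilon/4)$-regular, so Lemma 1(1) handles it.

Let $\xi_j(I)=e^YY^{-16}$ if some $n\in\mathcal S_j(I)$ is low, and let $\xi_j(I)=0$ otherwise. Then

$$\mathbb E\xi_j(I)\le C\sum_{m\ge1}e^mm^{-16}\min\{e^{-\sqrt q/C},\,m^3e^{-m}\}\le Cq^{-6}.\tag{8}$$

For the last step, split the sum at $m=\sqrt q/(2C)$. The first part is exponentially small in $\sqrt q$, and the second is a tail of $\sum m^{-13}$.

Put $\Xi_j=\sum_I\omega(I)\xi_j(I)$. By (7) and (8), $\mathbb E\Xi_j\le C$.

**Step 3: many good arms shorten the delay.** Fix $0<\theta\le1$ and let $u'=u\theta^{-4}$. By (7) and (8), the cells with $\delta\ge u'$ contribute at most $C\theta^2$ to $\mathbb E\Xi_j$. Their contribution to $\Xi_j$ thus exceeds $\theta$ with probability at most $C\theta$.

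A visit to one of the other cells has $c_{j,n}<2u'$ and

$$r_j-\hat r_{j,n}+c_{j,n}\ge r_j-\inf I\ge u/2.$$

In particular, it is not $(u/4)$-regular. By Lemma 1(1–2), except with probability $C\theta$, all such visits satisfy

$$\theta N_j(2u')<n<N_j(u/4)/\theta.$$

The ratio of these endpoints is at most $64\theta^{-10}$. The integers between them therefore lie in a deterministic interval $[a,2^la]$ with $l\le7+10\log_2(1/\theta)$. By Lemma 1(3), this interval contains no low $n$ with probability at least $\theta^{2/5}/2$. Hence

$$\mathbb P(\Xi_j\le\theta)\ge\theta^{2/5}/2-C\theta.$$

The right side is at least $\sqrt\theta/4$ for $\theta$ below an absolute constant. By monotonicity, $\mathbb P(\Xi_j\le\theta)\ge\sqrt\theta/C$ on all of $(0,1]$.

The variables $\Xi_j$ are independent. For $J'\subseteq J$ of size $m\ge1$, we obtain

$$\mathbb E\min_{j\in J'}\Xi_j\le\int_0^1e^{-m\sqrt\theta/C}\,d\theta+C(1-1/C)^{m-1}\le\frac C{m^2}.\tag{9}$$

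**Step 4: conclusion.** If $f(s)\le y$ with $y\ge1$, then $s\le Ce^yy^{-18}$. This follows by treating $\log s\ge y/2$ and $\log s<y/2$ separately.

Suppose that all indices at time $t$ are at most $r^*-u$. Take any $j\in J$, and let $n=z_j(t-1)$ and $I=I_{j,n}$. Since $\hat r_{j,n}+c_{j,n}\le r^*-u<r_j$, the sample size $n$ is low and $I\in\mathcal I(u)$. Since $U_j(t)<r_j$, we also have $f(t/M_t(I))<n\mathcal K(\hat\nu_{j,n},r_j)\le Y$. Therefore

$$t\le Ce^YY^{-18}\sum_l|\mathcal S_l(I)|\le C\,\Xi_j\sum_l\Gamma_l.\tag{10}$$

If $|J|\ge2$, it follows that

$$B(u)\le C\sum_l\Gamma_l\min_{j\in J\setminus\{l\}}\Xi_j.$$

The two factors in each term are independent. Step 1 and (9) give $\mathbb E[B(u)]\le CG(u)/(u|J|^2)$.

If $J=\{j\}$, use $|\mathcal S_j(I)|\le Y^2N_j(\epsilon)\le Y^2q^2G_j/\delta$ in the first inequality of (10). This gives

$$B(u)\le C\sum_I\xi_j(I)\frac{q^2G_j}\delta+C\,\Xi_j\sum_{l\ne j}\Gamma_l.$$

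By (7), (8), Step 1 and independence, the expectation is at most $CG(u)/u$. ∎

### 7.7 Proofs of Corollaries 1 and 2

For Corollary 1, take $b=V/T$ in (2), so that $Tb+V_b\le2V$. Since $\sum_iv_i\le V$ and $v_i\le2w_i/(1-r^*)$, Jensen's inequality gives

$$\sum_{\Delta_i>b}v_i\log(2+L_i)\le V\log\Big(2+\frac1V\sum_{\Delta_i>b}v_iL_i\Big)\le V\log\Big(2+\frac{2\Phi_T}{(1-r^*)V}\Big).$$

Substituting this into (2) proves the claim.

For Corollary 2, note that $v_i\le2/\Delta_i$. Thus $v_i\log(\Delta_i/b)\le2/b$ and $V_b\le2K/b$, which gives $\Psi_T\le Tb+4K/b$. Take $b=\sqrt{K/T}$. ∎

### 7.8 Proof of Proposition 1

*Part 1.* Let arm 1 always pay $1/2$. Let arm 2 always pay $0$ in one instance, and be Bernoulli$(3/4)$ in the other. In both instances the sub-optimal arm has zero variance. With $b=\sqrt{e/T}$, the bound in question is then at most $1/2+O(T^{-1/4})$, which is below $1$ for large $T$.

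If the bound held, the first instance would have $\mathbb E[z_2(T)]\le2$. The divergence between the two laws of the history would then be at most $2\log4$. The Bretagnolle–Huber inequality, applied to $\{z_2(T)>T/2\}$, makes the sum of the two regrets at least $T/256$. This is a contradiction for large $T$.

*Part 2.* Let $t=\lceil\Delta^{-2}\rceil$ and $E=\{z_1(t)\le t/2\}$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $t$ steps when arm 1 is Bernoulli$(\frac12+\Delta)$ and Bernoulli$(\frac12-4A\Delta)$, respectively. The regret guarantee gives

$$\mathbb P'(E^c)\le\frac{A\sqrt t}{2A\Delta t}\le\frac12.$$

The divergence from Bernoulli$(p')$ to Bernoulli$(p)$ is at most $(p-p')^2/(p(1-p))$, so $\mathrm{KL}(\mathbb P',\mathbb P)\le CA^2$. By data processing,

$$\mathbb P'(E)\log\frac1{\mathbb P(E)}\le CA^2+\log2.$$

Thus $\mathbb P(E)\ge e^{-CA^2}$. For $T\ge t$, we conclude that $\mathbb E[R_T]\ge\mathbb P(E)\,t\Delta/2\ge e^{-CA^2}/\Delta$. ∎
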